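# Limits to Forecasting Replication Results When the Selection Ratio Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) forecast replication results from a meta-analysis by assuming that the selection ratio, which measures publication bias, is known. We determine what is lost when this ratio is unknown and the effect distribution is nonparametric. We consider independent studies, selection at one significance threshold, and boundedness conditions that impose no smoothness on the effect density. We define an effective number of studies, $N$, as an explicit function of the standard errors and moderator effects. No method has worst-case mean squared error of smaller order than $1/N$ for the log selection ratio, the mean effect at a site, or the tail probability of a prediction limit. We attain this order for every design without moderators, and for every design with moderators whose standard errors are bounded away from zero. The results on prediction limits concern coverage conditional on the meta-analysis, at sites no more precise than the median published study. Without moderators, $N$ equals one plus the *sum of the standard errors*, up to a logarithmic factor. Uniformly consistent forecasting is then possible exactly when this sum diverges, so a literature of more precise studies can support worse forecasts.

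## Highlights

### What is already known

- With a known selection ratio, inverse probability weighting of $k$ published studies gives point forecasts with mean squared error of order $1/k$.
- The ratio can be identified from the jump at the significance threshold or from differences in precision between studies.

### What is new

- In the settings above, one formula gives the best attainable error, up to constants, for each configuration of standard errors and moderators.
- The lower bound already holds for effect densities within a factor $1\pm\frac12N^{-1/4}$ of a normal density.

### Potential impact for readers outside the field

- Large studies help to correct publication bias mainly as comparisons for smaller ones. On their own, they may say little about how much has gone unpublished.

## 1 Introduction

Li et al. (2026) construct prediction intervals for the sites of a planned replication by combining meta-regression, calibrated estimates, and inverse-probability-of-publication weighting. Their Proposition 2 gives nominal asymptotic coverage when the population effects are normal and their variance is consistently estimated. It requires root-$k$ consistent coefficients, which they obtain by treating the selection ratio $\eta$ as known. We ask how much of this guarantee can be kept when neither $\eta$ nor the shape of the effect distribution is known.

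### 1.1 Why Study an Unknown Selection Ratio?

Classical selection models estimate $\eta$ under a normal effect distribution (Hedges, 1992). Sensitivity analysis avoids normality but fixes $\eta$ (Mathur and VanderWeele, 2020). Li et al. choose the second route because estimates of $\eta$ can be unstable. A lower bound shows how much of that instability no estimator can remove.

### 1.2 First Source of Information: The Jump at the Threshold

Normal sampling error smooths the distribution of estimates, whereas selection creates a jump in it. Caliper methods use this jump (Gerber and Malhotra, 2008). Faridani (2026a) estimates it from a histogram as the first stage of a deconvolution, and Vu and Faridani (2026) take the first-stage rate as an assumption. Faridani (2026b) shows that tests based on $t$-statistics alone have no local power at the scale $k^{-1/2}$ when the support of the effects contains an interval. Without selection, normal mixture densities have minimax integrated squared error of order $\sqrt{\log k}/k$ (Kim, 2014).

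### 1.3 Second Source of Information: Differences Between Studies

Andrews and Kasy (2019) identify publication probabilities from variation in standard errors that is independent of the true effects. They also give moment estimators that leave the effect distribution unrestricted. We borrow their idea of comparing one study with a more precise study to which noise has been added. We know of no earlier matching upper and lower bounds that show how the attainable error depends on the design.

### 1.4 Contributions and Preview of Findings

We make two contributions under the assumptions of Section 3.2. First, we prove a lower bound of order $1/N$ for every design. Second, we attain it when there are no moderators or the standard errors are bounded away from zero.

For identical studies of fixed precision, $N$ has order $k/\sqrt{\log k}$, and for a fixed heterogeneous mix of studies it has order $k$. These two orders are the ones that the work above suggests. The formula also covers the designs between them and those far below them. It shows that $N$ can stay bounded as $k$ grows, and that a minority of precise studies and a minority of imprecise studies have very different values.

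### 1.5 Organization of the Paper

Section 2 gives the motivation, Section 3 the results, and Section 4 some worked designs. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Motivating Study: The ManyBabies Forecasts

Li et al. use $\eta=4.70$, a value taken from other meta-analyses in developmental psychology. For ManyBabies 1, this correction lowers the mean absolute error of their intercept-only forecast from 0.42 to 0.28. A selection model fitted to the meta-analysis itself gives a ratio of 2.33, with a reported interval from 0.18 to 4.49. The forecast therefore depends on a quantity that these data determine poorly. Their simulation does not measure this difficulty, because it supplies the true $\eta$.

## 3 Methods

### 3.1 Notation

Published study $i$ reports an estimate $Y_i$, a known standard error $\sigma_i$, and a row vector $Z_i\in\mathbb R^d$ of moderators whose first entry is 1. The pairs $(Z_i,\sigma_i)$ form the *design*, on which we condition.

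Order the studies so that $\sigma_1\le\dots\le\sigma_k$, and put $r=\lceil k/2\rceil$ and $\sigma_*=\sigma_r$. The indicator of an affirmative result is $A_i=\mathbb 1\{Y_i>c\sigma_i\}$, where $c=\Phi^{-1}(0.975)$. Write $\gamma=\log\eta$ and $m_i=Z_i\beta$. The letter $\xi$ denotes an independent standard normal variable.

### 3.2 Assumptions

Fix constants $B,K\ge1$.

**(A1) Meta-regression with selection.** Let $u$ have mean zero and density $g$, and let $f_i$ be the density of $m_i+u+\sigma_i\xi$. The $Y_i$ are independent, with densities
$$
f_i^{\rm pub}(y)=\eta^{\mathbb 1\{y>c\sigma_i\}}f_i(y)/W_i,
$$
where $W_i\in[1,\eta]$ is the normalizing constant.

**(A2) Design.** We have $0<\sigma_i\le B$ and $\|Z_i\|\le B$. The smallest eigenvalue of $k^{-1}\sum_iZ_i^\top Z_i$ is at least $1/B$.

**(A3) Parameters.** The parameter $\vartheta=(\beta,g,\gamma)$ lies in the set $\Theta_K$ defined by
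$$
\|\beta\|\le K,\qquad 0\le\gamma\le K,\qquad g\le K,\qquad \int u^4g(u)\,du\le K,\qquad \min_i f_i(c\sigma_i)\ge1/K.
$$

**(A4) Replication site.** The site has moderator vector $z$, with first entry 1 and $\|z\|\le B$, and standard error $s\in[\sigma_*,B]$. Its estimate is independent of the meta-analysis and is distributed as $z\beta+u+s\xi$. We call its distribution function $F$.

Assumption (A1) is the model of Li et al. for independent studies, conditional on the published design. For a prediction limit $\hat q$, the quantity $F(\hat q)$ is the probability, given the meta-analysis, that the replication estimate falls below the limit. An equal-tailed 95% interval aims for the values 0.025 and 0.975.

### 3.3 Effective Number of Studies

Let $S=\sum_i\sigma_i$, and define
$$
D_0=\frac{S}{\sqrt{\log(e+S)}},\qquad
D_j=\frac{\sum_{i>j}\sqrt{\sigma_i^2-\sigma_j^2}}{\sqrt{\log(ek/j)}}\quad(1\le j\le k),\qquad
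M(\beta)=\min_{x\in\mathbb R}\sum_i|Z_i\beta-x|.
$$
The *effective number of studies* is
$$
\boxed{\,N=N(\beta)=1+\max_{0\le j\le k}D_j+M(\beta).\,}\tag{3.1}
$$
The term $D_0$ measures the information in the jump. The term $D_j$ measures the information from using the $j$ most precise studies as a reference for the others. The term $M$ measures the information from moderators, and it does not depend on the intercept.

### 3.4 Lower Bound

The first proposition starts from normal effects, the most favorable case for the intervals of Li et al.

**Proposition 1** (Lower bound for every design). Assume (A1), (A2), and (A4), and fix $\alpha\in(0,1)$. There are constants $K$ and $a>0$, depending only on $B$ and $\alpha$, with the following property.

Let $\vartheta$ have $\|\beta\|\le B$, $0\le\gamma\le B$, and $u\sim N(0,\tau^2)$ with $\tau\in[1/B,B]$. Then $\vartheta\in\Theta_K$, and there is a $\vartheta'\in\Theta_K$ such that:

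1. The two parameters have the same slopes, and hence the same $N$. The ratio of their population-effect densities lies within $1\pm\frac12N^{-1/4}$.
2. For any statistics $\hat\gamma,\hat\mu,\hat q$, possibly randomized, each of the errors
$$
|\hat\gamma-\gamma|,\qquad|\hat\mu-z\beta|,\qquad|F(\hat q)-\alpha|
$$
is at least $aN^{-1/2}$ with probability at least $1/4$ under at least one of the two parameters. Each error is evaluated at the parameter that generates the data.

The proof is in Appendix A.2. It raises the selection ratio and hides the change by tilting the effect distribution.

### 3.5 Attaining the Bound

Let $\omega_i(\nu)=e^{-\nu A_i}$, and let $\hat\beta(\nu)$ be the least squares estimate with these weights. Given an estimate $\hat\gamma\in[0,K]$, let $\hat\beta$ be the projection of $\hat\beta(\hat\gamma)$ onto the ball of radius $K$. Estimate the predictive distribution by
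$$
\hat F(y)=\frac{\sum_{i\le r}\omega_i(\hat\gamma)\,\Phi\bigl(\{y-Y_i-(z-Z_i)\hat\beta\}/s_i\bigr)}{\sum_{i\le r}\omega_i(\hat\gamma)},
\qquad s_i^2=s^2-\sigma_i^2+\frac1k.\tag{3.2}
$$

**Proposition 2** (Matching upper bound). Assume (A1)–(A4) and one of the following:

- (a) there are no moderators, so $d=1$;
- (b) $\sigma_i\ge1/B$ for all $i$.

There is an estimator $\hat\gamma$, computed from the data, the design, $B$, and $K$, such that for every $\vartheta\in\Theta_K$,
$$
\mathrm E(\hat\gamma-\gamma)^2+\mathrm E\|\hat\beta-\beta\|^2+\mathrm E\sup_y|\hat F(y)-F(y)|^2\le\frac{C}{N(\beta)}.\tag{3.3}
$$
The constant $C$ depends only on $B$, $K$, and $d$. Without (a) or (b), the bound $C/(1+D_0)$ is attainable. If $\gamma$ is known, the bound $C/k$ is attainable.

The estimator and the proof are in Appendix A.3.

*Remarks.*

(i) The limit $\hat q=\hat F^{-1}(\alpha)$ satisfies $|F(\hat q)-\alpha|\le\sup_y|\hat F(y)-F(y)|$. Under (a) or (b), intervals formed from (3.2) therefore have coverage error $O(N^{-1/2})$, with neither normality nor a known $\eta$.

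(ii) Suppose that (a) or (b) holds, $K$ is at least the constant in Proposition 1, and $\|\beta^\circ\|\le B$. Over the parameters in $\Theta_K$ with $N(\beta)\ge N(\beta^\circ)$, the minimax mean square of each of the three errors has order $1/N(\beta^\circ)$. The constants are uniform over designs and sample sizes.

(iii) In these two settings, the root-$k$ consistency required by Li et al. can hold uniformly with $\eta$ unknown if and only if $N\asymp k$.

## 4 Worked Designs

### 4.1 Meta-Analysis Without Moderators

Here $M=0$, and every $D_j$ is at most $S$. Therefore
$$
1+\frac{S}{\sqrt{\log(e+S)}}\le N\le1+S.
$$
For $K$ as in Remark (ii), the two propositions give a simple criterion: **the worst-case forecast error can tend to zero if and only if $\sum_i\sigma_i\to\infty$.** If each study has $n$ participants and a standard error of order $n^{-1/2}$, this requires $k/\sqrt n\to\infty$.

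The reason is that a very precise study is affirmative almost exactly when its true effect is positive. Preferential publication then looks like an excess of positive true effects. Only sampling error separates the two explanations, and only within about one standard error of the threshold. The analyst cannot recover this information by adding noise, because selection has already taken place.

### 4.2 Comparing Sources of Variation

Table 1 follows by substitution into (3.1).

**Table 1.** Effective numbers of studies, for $1\le n\le k/2$ and $0\le\delta\le1/2$. Only the last design has a moderator.

| Design | Order of $N$ |
|---|---|
| All standard errors equal to $\sigma$ | $1+k\sigma/\sqrt{\log(e+k\sigma)}$ |
| $n$ standard errors equal to 1, the rest $1/k$ | $n$ |
| $n$ variances equal to $1-\delta$, the rest 1 | $k/\sqrt{\log k}+k\sqrt{\delta/\log(ek/n)}$ |
| $n$ variances equal to $1+\delta$, the rest 1 | $k/\sqrt{\log k}+n\sqrt\delta$ |
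| Unit variances and a balanced binary moderator with effect $\delta$ | $k/\sqrt{\log k}+k\delta$ |

The first two rows show that adding arbitrarily many nearly exact studies to $n$ ordinary ones increases $N$ only by a factor of order $\sqrt{\log(en)}$. The next two rows show an asymmetry: the value of a more precise minority depends logarithmically on its share, whereas that of a less precise minority depends linearly on it. In balanced designs, a difference of $\delta$ in variance contributes $k\sqrt\delta$, while a difference of $\delta$ in mean contributes only $k\delta$.

## 5 Discussion

### 5.1 Principal findings

Under (A1)–(A4), in either setting of Proposition 2, the assumptions of normal effects and a known selection ratio can both be removed. The price is that $k$ studies count as $N$, and no method can lower this price by more than a constant factor. The price is at most of order $\sqrt{\log k}$ when standard errors are bounded away from zero. It can be of order $k$ when the studies are very precise relative to their heterogeneity. That is where outside information about $\eta$, of the kind used by Li et al., matters most.

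### 5.2 Limitations and future directions

The constants are not optimized, so the results give no numerical guarantee for the ManyBabies data. For prediction limits, the lower bound concerns each tail conditional on the meta-analysis. It does not bound coverage averaged over repeated meta-analyses. It also uses the absence of a smoothness bound on $g$, and such a bound could make precise studies more informative.

Two cases remain open. With both unknown slopes and vanishing standard errors, our bounds need not match. Prediction limits for sites more precise than the median study may require deconvolution and are not treated here.

## References

Andrews I, Kasy M (2019). Identification of and correction for publication bias. *American Economic Review* 109, 2766–2794, and online supplement.

Faridani S (2026a). Testing for underpowered literatures. arXiv:2406.13122.

Faridani S (2026b). When is p-hacking detectable? arXiv:2506.20035.

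Gerber A, Malhotra N (2008). Do statistical reporting standards affect what is published? *Quarterly Journal of Political Science* 3, 313–326.

Hedges LV (1992). Modeling publication selection effects in meta-analysis. *Statistical Science* 7, 246–255.

Kim AKH (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20, 1802–1818.

Li Y, Tan AWM, Margoni F, Frank MC, Mathur MB (2026). Forecasting replication study results from meta-analyses. arXiv:2611.10943.

Mathur MB, VanderWeele TJ (2020). Sensitivity analysis for publication bias in meta-analyses. *Journal of the Royal Statistical Society C* 69, 1091–1119.

McDiarmid C (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Tsybakov AB (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart AW, Wellner JA (1996). *Weak Convergence and Empirical Processes*. Springer.

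Vu P, Faridani S (2026). How replicable are statistically significant findings? arXiv:2608.23257.

## Appendix

### A.1 Setup

The positive constants $a$ and $C$ may change between occurrences. They depend only on the quantities allowed in the proposition being proved. Note that $N\le Ck$.

Write $\mathrm E_0$ for expectation without selection, under which the $Y_i$ are independent with densities $f_i$. Then
$$
\mathrm E[\omega_i(\gamma)\varphi(Y_i)]=W_i^{-1}\mathrm E_0\varphi(Y_i),\qquad f_i^{\rm pub}\le Cf_i.\tag{A.1}
$$

We use three standard results.

**(T1)** If the factors of two product measures have chi-squared divergences $\chi_i^2$, their total variation distance is at most $\frac12\{\exp(\sum_i\chi_i^2)-1\}^{1/2}$ (see Tsybakov, 2009, Chapter 2).

**(T2)** Let $X$ be a function of independent variables, and suppose that changing the $i$th variable changes $X$ by at most $d_i$. Then $\Pr(|X-\mathrm EX|>x)\le2\exp(-2x^2/\sum_id_i^2)$ (McDiarmid, 1989).

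**(T3)** Let $(X_i,w_i)\in\mathbb R^n\times[0,1]$, $i\le k$, be independent, and let $\mathcal H$ range over half-spaces. Then
$$
\mathrm E\sup_{\mathcal H}\Bigl|\sum_i\bigl(w_i\mathbb 1\{X_i\in\mathcal H\}-\mathrm E\,w_i\mathbb 1\{X_i\in\mathcal H\}\bigr)\Bigr|^2\le C_nk.
$$
This is the symmetrization and entropy bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3, and 2.6).

### A.2 Proof of Proposition 1. Lower bound

We use Le Cam's two-point method.

*Step 1: Consequences of the definition of $N$.*

At least $k/2$ studies have index $i\ge r$. The inequalities $D_0\le N$ and $D_j\le N$ therefore give
$$
\sigma_*^2\le\frac{4N^2}{k^2}\log(e+S),\qquad
\sigma_*^2-\sigma_j^2\le\frac{4N^2}{k^2}\log\frac{ek}j\quad(1\le j<r).\tag{A.2}
$$
Using also $D_r\le N$ and $\sum_{j\le k}(ek/j)^{1/2}\le Ck$, we obtain
$$
\sum_i|\sigma_i^2-\sigma_*^2|^{1/2}\le CN.\tag{A.3}
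$$

Put $T=\max\{T_0,k/(4N)\}$. The constant $T_0$ is chosen in Step 4 and depends only on $B$ and $\alpha$. Since $N\ge1+D_0\ge\sqrt{1+S}$, (A.2) yields
$$
e^{\sigma_*^2T^2/2}\le CN^{1/4},\qquad e^{(\sigma_*^2-\sigma_j^2)T^2}\le C(ek/j)^{1/4}\quad(1\le j<r).\tag{A.4}
$$

*Step 2: The second parameter.*

Let
$$
\rho_i=\frac{\tau^2}{\tau^2+\sigma_i^2},\qquad v_i=\rho_i\sigma_i^2,\qquad X_i=\rho_i(Y_i-m_i).
$$
Without selection, the residual $u$ of study $i$ has conditional law $N(X_i,v_i)$ given $Y_i$. The study is affirmative when $X_i$ exceeds $x_i=\rho_i(c\sigma_i-m_i)$. The density of $X_i$ is bounded by $C$, with or without selection.

Let $m_*$ be a median of the $m_i$, and put $x_*=\rho_r(c\sigma_*-m_*)$. We have $|x_i-x_*|\le C(|\sigma_i-\sigma_*|+|m_i-m_*|)$. Since $|\sigma_i-\sigma_*|\le|\sigma_i^2-\sigma_*^2|^{1/2}$, (A.3) and $M\le N$ give
$$
\sum_i|x_i-x_*|\le CN.\tag{A.5}
$$

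For real $\Delta$, define
$$
Q_\Delta(x)=\frac12+\frac1\pi\int_0^Te^{-\Delta t^2/2}\,\frac{\sin tx}t\,dt,\qquad \zeta(u)=Q_{-v_r}(u-x_*).
$$
Because $\mathrm E\sin\{t(x+\sqrt v\,\xi)\}=e^{-vt^2/2}\sin tx$,
$$
\zeta_i:=\mathrm E_0[\zeta(u)\mid Y_i]=Q_{v_i-v_r}(X_i-x_*).
$$
The second mean value theorem, boundedness of the sine integral, and (A.4) give
$$
\|\zeta\|_\infty\le Ce^{v_rT^2/2}\le CN^{1/4}.
$$

Let $\lambda=a_0N^{-1/2}$, with $a_0$ small enough that $\lambda\le\frac12$ and $\lambda\|\zeta\|_\infty\le\frac15N^{-1/4}$. With $\bar\zeta=\int\zeta g$, set
$$
g_\lambda=\frac{1-\lambda\zeta}{1-\lambda\bar\zeta}\,g,\qquad\eta'=\frac\eta{1-\lambda}.
$$
To obtain $\vartheta'$, center $g_\lambda$ and add its mean to the intercept. We have $|g_\lambda/g-1|\le\frac12N^{-1/4}\le\frac12$. Both parameters therefore lie in $\Theta_K$ for a $K$ depending only on $B$, and assertion 1 holds.

*Step 3: The two data distributions are close.*

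The likelihood ratio for study $i$ is proportional to
$$
\frac{1-\lambda\zeta_i}{1-\lambda A_i}=1+\frac{\lambda(A_i-\zeta_i)}{1-\lambda A_i}\ge\frac45.
$$
Hence $\chi_i^2\le C\lambda^2\mathrm E(A_i-\zeta_i)^2$.

By Plancherel's identity,
$$
\int\bigl(\mathbb 1\{x>0\}-Q_\Delta(x)\bigr)^2dx=\frac1{\pi T}+\frac1\pi\int_0^T\frac{(1-e^{-\Delta t^2/2})^2}{t^2}\,dt.\tag{A.6}
$$
For $\Delta\ge0$, the last integral is at most $\int_0^\infty\min(1,\Delta t^2)t^{-2}dt=2\sqrt\Delta$. For $\Delta<0$, its integrand is increasing, so it is at most $e^{|\Delta|T^2}/T$.

The variance $v_i$ is an increasing, 1-Lipschitz function of $\sigma_i^2$. Combining (A.3)–(A.6) with the bound on the density of $X_i$ gives
$$
\sum_i\mathrm E(A_i-\zeta_i)^2\le C\Bigl\{\sum_i|x_i-x_*|+\frac kT+\sum_{i>r}\sqrt{\sigma_i^2-\sigma_*^2}+\frac1T\sum_{j<r}\Bigl(\frac{ek}j\Bigr)^{1/4}\Bigr\}\le CN,
$$
where we used $k/T\le4N$. Thus $\sum_i\chi_i^2\le Ca_0^2$. By (T1), the total variation distance is at most $1/2$ when $a_0$ is small.

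*Step 4: The targets are separated.*

First, $\gamma'-\gamma=-\log(1-\lambda)\ge\lambda$.

Next let $R=u+\sigma_*\xi$. For a square-integrable function $\varphi$, replacing $g$ by $g_\lambda$ changes $\mathrm E\varphi(R)$ by
$$
-\frac{\lambda}{1-\lambda\bar\zeta}\,\mathrm{Cov}\{\varphi(R),Q_0(\rho_rR-x_*)\},
$$
where the covariance is taken under $g$. By (A.6), replacing $Q_0(\rho_rR-x_*)$ with $\mathbb 1\{\rho_rR>x_*\}$ changes this covariance by at most $C\,\mathrm{sd}\{\varphi(R)\}\,T^{-1/2}$. This constant $C$ does not depend on $T_0$.

For the mean, take $\varphi(R)=R$. Its covariance with the indicator is at least a positive constant, because $R$ is normal with variance in a fixed compact subset of $(0,\infty)$ and $x_*/\rho_r$ is bounded.

For the tail probability, let $q$ satisfy $\alpha/2\le F_\vartheta(q)\le(1+\alpha)/2$, and take
$$
\varphi(R)=\Pr\bigl(z\beta+R+\sqrt{s^2-\sigma_*^2}\,\xi'>q\mid R\bigr),
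$$
where $\xi'$ is another independent standard normal variable. The covariance is now that of two upper-tail indicators of a bivariate normal vector. The standardized thresholds are bounded, and the correlation lies in a compact subset of $(0,1]$. On this compact set the covariance is continuous and positive, so it is at least a positive constant.

Choose $T_0$ so that the replacement errors are at most half of these constants, and then choose $a_0$. The site means differ by at least $a\lambda$, and $|F_{\vartheta'}(q)-F_\vartheta(q)|\ge a\lambda$ for $q$ in the stated range. Outside that range, $|F_\vartheta(q)-\alpha|\ge\min(\alpha,1-\alpha)/2$.

For each of the three errors, every possible reported value therefore has error at least $aN^{-1/2}$ under at least one parameter. By Step 3, the two error probabilities sum to at least $1/2$. This proves assertion 2. $\square$

### A.3 Proof of Proposition 2. Upper bound

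The construction uses a tuning constant $\kappa\in(0,\frac12]$, chosen sufficiently small in terms of $B$, $K$, and $d$. The constants in the moment bounds used to choose $\kappa$ do not depend on it. Those in the resulting probability and risk bounds may.

We repeatedly use one elementary fact. If $\Psi'\le-aH$ on an interval containing $\gamma$, and $\hat\gamma$ minimizes $|\Psi|$ on that interval, then
$$
|\hat\gamma-\gamma|\le2|\Psi(\gamma)|/(aH).\tag{A.7}
$$

*Step 1: A kernel that detects jumps and is damped by noise.*

Let $\varsigma$ be a smooth probability density on $\mathbb R$ supported in $[1,2]$. For $w\ge0$, set
$$
\psi_w(x)=\int_1^2t\,\varsigma(t)e^{-w^2t^2/2}\sin(tx)\,dt,\qquad\psi=\psi_0.
$$
Each $\psi_w$ is odd, $\int_0^\infty\psi=1$, and $\psi_w(x)=\mathrm E\psi(x+w\xi)$. Three integrations by parts give
$$
|\psi_w^{(n)}(x)|\le Ce^{-w^2/4}(1+|x|)^{-3},\qquad n=0,1,2.\tag{A.8}
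$$

For a bandwidth $0<h_i\le C\kappa\sigma_i$, let $V_i=\psi\{(Y_i-c\sigma_i)/h_i\}$. Since $g\le K$, we have $|f_i^{(n)}|\le C\sigma_i^{-n}$ for $n=0,1,2$. For small $\kappa$, it follows that
$$
\mathrm EV_i^2\le Ch_i,\qquad \mathrm E_0A_iV_i=h_i\{f_i(c\sigma_i)+O(\kappa)\}\ge ah_i.\tag{A.9}
$$
For any set of studies with such bandwidths, put $H=\sum_ih_i$ and $P=\sum_iA_iV_i$. Then
$$
\mathrm EP\ge aH,\qquad\mathrm{Var}\,P\le CH.\tag{A.10}
$$

*Step 2: Using the jump alone.*

Take $h_i=\kappa\sigma_i/\sqrt{\log(e+S)}$ for every study, so that $H=\kappa D_0$. Let $\tilde\gamma$ minimize $|\Psi_0|$ over $[0,K]$, where
$$
\Psi_0(\nu)=\sum_i\omega_i(\nu)V_i.
$$
Integrating out the sampling error and using (A.8) and $g\le K$, we find
$$
|\mathrm E_0V_i|=\Bigl|\int\psi_{\sigma_i/h_i}\Bigl(\frac{m_i+u-c\sigma_i}{h_i}\Bigr)g(u)\,du\Bigr|\le\frac{Ch_i}{e+S}.
$$
Together with (A.1), (A.9), and $H\le S$, this gives $\mathrm E\Psi_0(\gamma)^2\le CH$.

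The derivative is $\Psi_0'(\nu)=-e^{-\nu}P$. By (A.10) and Chebyshev's inequality, it is at most $-aH$ throughout $[0,K]$ with probability at least $1-C/H$. The estimation error is always at most $K$, so (A.7) gives
$$
\mathrm E(\tilde\gamma-\gamma)^2\le C/(1+D_0).\tag{A.11}
$$

*Step 3: Contrasts between studies.*

For $l<i$, put $\delta_{il}=(\sigma_i^2-\sigma_l^2)^{1/2}$. Given a bandwidth $h_i$, define
$$
V_{il}(b)=\psi_{\delta_{il}/h_i}\Bigl(\frac{Y_l+(Z_i-Z_l)b-c\sigma_i}{h_i}\Bigr),\qquad
U_{il}(\nu,b)=\omega_i(\nu)\omega_l(\nu)\{V_i-V_{il}(b)\}.
$$
Omitted arguments are set to their true values. Without selection, $Y_l+m_i-m_l+\delta_{il}\xi$ has density $f_i$. Consequently
$$
\mathrm E_0V_{il}=\mathrm E_0V_i,\qquad\mathrm EU_{il}=0,\qquad\mathrm EU_{il}^2\le Ch_i.\tag{A.12}
$$

For $j\ge1$, *precision plan $j$* uses
$$
h_i=\frac{\kappa\,\delta_{ij}}{\sqrt{\log(ek/j)}}\quad(i>j),\qquad\Psi(\nu,b)=\frac1j\sum_{i>j}\sum_{l\le j}U_{il}(\nu,b).
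$$
Indices with $h_i=0$ are omitted. The total bandwidth is $H=\kappa D_j$. Since $\delta_{il}\ge\delta_{ij}$ for $l\le j$, (A.8) gives
$$
\mathrm E_0|V_{il}|\le C\kappa h_i,\qquad\mathrm E_0V_{il}^2\le Ch_i\,j/k.\tag{A.13}
$$
By (A.1), the same bounds hold under $\mathrm E$.

We claim that
$$
\mathrm E\Psi(\gamma,\beta)^2\le CH.\tag{A.14}
$$
Expand the square. Products of contrasts with no study in common have mean zero. Those with the same index $i$ contribute at most $CH$, by (A.12).

The remaining products share only the index $l$, and their factors are independent given $Y_l$. By (A.1) and (A.12),
$$
\mathrm E[U_{il}\mid Y_l]=W_i^{-1}\omega_l(\gamma)(\mathrm E_0V_{il}-V_{il}).
$$
This has second moment at most $Ch_ij/k$, by (A.13). These products therefore contribute at most
$$
\frac{C}{j^2}\cdot j\cdot\frac jk\Bigl(\sum_i\sqrt{h_i}\Bigr)^2\le CH.
$$
This proves (A.14). The argument also applies after any indices $i$ are dropped from both $\Psi$ and $H$.

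*Step 4: Estimating $\gamma$ in case (a).*

Choose $j$ to maximize $D_j$. If $j=0$, take $\hat\gamma=\tilde\gamma$ and apply (A.11). Otherwise use precision plan $j$, in which $\Psi$ does not depend on $b$.

Let $\bar\omega(\nu)=j^{-1}\sum_{l\le j}\omega_l(\nu)$, which lies in $[e^{-K},1]$. Let $\hat\gamma$ minimize $|\Psi/\bar\omega|$ over $[0,K]$. Differentiation gives
$$
(\Psi/\bar\omega)'(\nu)\le-e^{-\nu}P+CJ,\qquad J=\frac1j\sum_{l\le j}\sum_{i>j}|V_{il}|.
$$
The inner sums in $J$ are independent. By (A.13) and Cauchy–Schwarz, $\mathrm EJ\le C\kappa H$ and $\mathrm{Var}\,J\le CH$.

For small $\kappa$, (A.10) and Chebyshev's inequality show that the derivative is at most $-aH$ throughout $[0,K]$, with probability at least $1-C/H$. Now (A.7), (A.14), and boundedness of the error give
$$
\mathrm E(\hat\gamma-\gamma)^2\le C/(1+H)\le C/N.
$$

*Step 5: The regression coefficients.*

This step uses neither (a) nor (b). For $\nu\in[0,K]$, the matrix $G(\nu)=\sum_i\omega_i(\nu)Z_i^\top Z_i$ has smallest eigenvalue at least $ak$. By (A.1) and (A3), the vectors $\omega_i(\gamma)Z_i^\top(Y_i-m_i)$ are independent and centered, with bounded fourth moments. Hence
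$$
\mathrm E\|\hat\beta(\gamma)-\beta\|^4\le C/k^2.\tag{A.15}
$$

The derivative
$$
\hat\beta'(\nu)=-G(\nu)^{-1}\sum_iA_i\omega_i(\nu)Z_i^\top\{Y_i-Z_i\hat\beta(\nu)\}
$$
has norm at most $Ck^{-1}\sum_i|Y_i|$. With probability at least $1-C/k$, it is therefore bounded on $[0,K]$ by a constant $C_1$ that does not depend on $\kappa$. For any estimator $\hat\gamma\in[0,K]$, the projected estimate thus satisfies
$$
\mathrm E\|\hat\beta-\beta\|^2\le C\{k^{-1}+\mathrm E(\hat\gamma-\gamma)^2\}.\tag{A.16}
$$

*Step 6: Estimating $\gamma$ in case (b).*

The error is bounded, so we may assume that $k$ is large. Put $L=\log(ek)$. Here $D_0\asymp k/\sqrt L$.

*Pilot values.* By (T2), the sums $\Psi_0(\gamma)$ and $P$ of Step 2 are within $k^{2/3}$ of their means with probability at least $1-C/k$. By (A.7) and Step 5, the event
$$
\mathcal E=\Bigl\{|\tilde\gamma-\gamma|\le k^{-1/4},\ \ \|\hat\beta(\gamma)-\beta\|\le k^{-1/4},\ \ \sup_\nu\|\hat\beta'(\nu)\|\le C_1\Bigr\}
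$$
also has probability at least $1-C/k$.

Round $\hat\beta(\tilde\gamma)$ to a nearest point $b^\circ$ of the lattice $k^{-1/4}\mathbb Z^d$. On $\mathcal E$, this is one of a bounded number of lattice points within $Ck^{-1/4}$ of $\beta$. It suffices to bound the risk for each such fixed point and add the bounds. This is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). From now on, $b^\circ$ is fixed.

*Choice of plan.* We add a *moderator plan* to the precision plans. Rank the studies by $Z_ib^\circ$, and pair the lowest with the highest, the second lowest with the second highest, and so on. For each pair $l<i$, take
$$
h_i=\tfrac12\kappa\,|(Z_i-Z_l)b^\circ|,
$$
and let $\Psi$ be the sum of $U_{il}$ over pairs. The bandwidths sum to $\kappa M(b^\circ)/2$. The pairs are independent, so (A.12) gives (A.14) for this plan too.

In every plan, drop the indices $i$ with $h_i<1/L$. This reduces $H$ by at most $k/L$. Among the moderator plan and the precision plans with $j\ge\sqrt k$, select the one with the largest remaining $H$.

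We have $D_j\le Ck/\sqrt L$ for $j<\sqrt k$, and $|M(b^\circ)-M(\beta)|\le Ck^{3/4}$. Therefore
$$
\max\{H,k/\sqrt L\}\ge aN.
$$
If $H<k/\sqrt L$, take $\hat\gamma=\tilde\gamma$ and apply (A.11). Otherwise let $\hat\gamma$ minimize $|\Psi(\nu,\hat\beta(\nu))|$ over those $\nu\in[0,K]$ with $|\nu-\tilde\gamma|\le k^{-1/4}$. It remains to treat this second case.

*Mean gradient.* For large $k$, every retained contrast satisfies
$$
1/L\le h_i\le\kappa(\delta_{il}+|m_i-m_l|)\le C\kappa.\tag{A.17}
$$
In the moderator plan, this uses $\|b^\circ-\beta\|=o(1/L)$. By (b), inequality (A.9) applies, and the first two derivatives of every $f_i$ are bounded. Oddness of $\psi$ then gives $\mathrm E_0V_i=\mathrm E_0V_{il}=O(h_i^2)$.

Put $w=\delta_{il}/h_i$ and $x_0=\{(c\sigma_l-m_l)-(c\sigma_i-m_i)\}/h_i$. Since $\sigma_i-\sigma_l\le\delta_{il}$, (A.17) implies $w+|x_0|\ge1/\{(1+c)\kappa\}$. By a change of variables, oddness, and (A.8),
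$$
|\mathrm E_0A_lV_{il}|\le Ch_i\Bigl|\int_{|x_0|}^\infty\psi_w\Bigr|+Ch_i^2\le C\kappa h_i.
$$
At the true parameter, for small $\kappa$, we conclude that
$$
\mathrm E\,\partial_\nu U_{il}=-\frac{\mathrm E_0A_iV_i-\mathrm E_0A_lV_{il}+O(h_i^2)}{W_iW_l}\le-ah_i.
$$
Using oddness once more,
$$
\|\mathrm E\,\nabla_bU_{il}\|\le Ch_i\Bigl|\int\psi(x)f_i'(c\sigma_i+h_ix)\,dx\Bigr|\le Ch_i^2\le C\kappa h_i.
$$

*Concentration.* The first derivatives of each contrast are bounded by $CL$, and its second derivatives by $CL^2$. For each coordinate of $\nabla\Psi(\gamma,\beta)$, the squared differences in (T2) sum to at most $CL^2k$ in the moderator plan. In a precision plan, they sum to at most $CL^2(k+k^2/j)\le CL^2k^{3/2}$. This gradient is therefore within $Ck^{7/8}$ of its mean with probability at least $1-C/k$.

The Hessian of $\Psi$ is bounded by $CkL^2$, and $H\ge k/\sqrt L$. On the same event,
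$$
\partial_\nu\Psi\le-aH+o(H),\qquad\|\nabla_b\Psi\|\le C\kappa H+o(H),
$$
uniformly within distance $Ck^{-1/4}$ of $(\gamma,\beta)$.

Intersect this event with $\mathcal E$. For small $\kappa$ and large $k$, the function $\nu\mapsto\Psi(\nu,\hat\beta(\nu))$ has derivative at most $-aH$ on the search interval, which contains $\gamma$. By (A.7),
$$
|\hat\gamma-\gamma|\le C|\Psi(\gamma,\beta)|/H+C\|\hat\beta(\gamma)-\beta\|.
$$
Equations (A.14) and (A.15) now give $\mathrm E(\hat\gamma-\gamma)^2\le C/H+C/k\le C/N$.

*Step 7: The predictive distribution.*

Replacing $\hat\gamma$ by $\gamma$ in the weights of (3.2) changes $\hat F$ by at most $|\hat\gamma-\gamma|$. With these weights and a fixed $b$ in place of $\hat\beta$, the $i$th term of the numerator has mean
$$
W_i^{-1}F^+\{y-(z-Z_i)(b-\beta)\}.
$$
Here $F^+$ is $F$ convolved with $N(0,1/k)$. Both distribution functions are $K$-Lipschitz, and $\|F^+-F\|_\infty\le Kk^{-1/2}$.

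That term is also the conditional expectation, given $Y_i$, of
$$
\omega_i(\gamma)\,\mathbb 1\{Y_i+s_i\xi_i+(z-Z_i)b\le y\},
$$
where the $\xi_i$ are independent standard normal variables. This is a weighted half-space indicator in $(Y_i+s_i\xi_i,Z_i)$. By (T3) and Jensen's inequality, the largest deviation of the numerator from its mean, over all $y$ and $b$, has second moment at most $Ck$. Letting $y\to\infty$ gives the same bound for the denominator, which is always at least $e^{-K}k/2$. Hence
$$
\mathrm E\sup_y|\hat F(y)-F(y)|^2\le C\{k^{-1}+\mathrm E(\hat\gamma-\gamma)^2+\mathrm E\|\hat\beta-\beta\|^2\}.
$$

Combining this with (A.16) and Step 4 or Step 6 proves (3.3). Taking $\hat\gamma=\tilde\gamma$ gives the bound $C/(1+D_0)$, and taking $\hat\gamma=\gamma$ gives $C/k$. $\square$
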